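# Threshold Encryption Schedules in the Presence of an Eavesdropper: Ordered Encryption Levels and Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor reports its state estimate to a remote estimator while an eavesdropper listens. Each packet uses one of finitely many encryption levels, ordered so that a higher level raises neither party's reception probability. The channels are memoryless, and the two receptions may be correlated. When the eavesdropper's error covariance is known, we give two explicit inequalities on the loss probabilities that guarantee an optimal threshold schedule. If the loss probabilities are strictly ordered and lie in $(0,1)$, the inequalities are also necessary for this guarantee to cover all plants, weights, operation costs and finite horizons. They always hold with two levels, and can fail with three. When the covariance is unknown and the channels are independent, we give a condition for threshold structure in both the estimator's covariance and the belief. This condition is exact in the same sense for two levels. We also show that a previously stated unconditional threshold theorem for this case is false. Under stability assumptions, the positive results extend to the discounted and average costs over an infinite horizon.

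## I. Introduction

Wireless links make cyber-physical systems easy to deploy and easy to overhear. Encryption reduces the leakage, but it consumes resources and can also reduce the legitimate user's reception rate. A scheduler must therefore decide how strongly to protect each packet. Threshold rules are attractive for this purpose because they are simple to store and to search for.

Tsiamis et al. [1] obtained secrecy by withholding packets at random. Leong et al. [2] treated the choice between transmission and silence as a finite horizon Markov decision process (MDP) and gave threshold results. Huang et al. [3], the closest work to ours, replaced silence by an imperfect and costly encryption. Their main result [3, Theorem 3] concerns two actions, independent channels and a finite horizon. It states that the optimal action has a threshold in each of the two error covariances. Their Theorem 5 asserts a threshold in the estimator's covariance when the eavesdropper's covariance is unknown.

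Later work considered other action sets and criteria. Wang et al. reported structural properties for silence together with several artificial noise levels [4], and studied silence, plaintext and ciphertext under an energy budget [5]. Further encryption scheduling models appear in [6], [7]. (We have not examined the full texts of [4]–[7] and make no claim about their individual theorems.) Over an infinite horizon, Lu et al. [8] optimized within a prescribed class of threshold rules, and Hu et al. [9] designed random and periodic encryption patterns. We know of no earlier characterization of the channels for which threshold structure holds.

This paper makes the following contributions.

1. With the eavesdropper's covariance known, we give a sufficient condition for threshold structure with any number of ordered levels and correlated receptions. For strictly ordered loss probabilities in $(0,1)$, it cannot be weakened without restricting the plant, the costs or the horizon (Theorem 2). In particular, the independence assumption of [3, Theorem 3] can be removed (Corollary 1). The induction used in [3] has a gap (Remark 2), so we use a different invariant.
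2. With that covariance unknown and independent channels, we give a condition for thresholds in both the estimator's covariance and the belief. It is exact in the same sense for two levels (Theorem 3). We also disprove [3, Theorem 5] as stated (Theorem 4).
3. Under stability assumptions, both sufficient conditions give stationary optimal threshold policies over an infinite horizon (Theorem 5). This horizon was left open in [3].

We use Topkis's lattice method [10] and the vanishing discount method [11]. Submodularity in a pair of packet ages was used for a related attack problem by Ren et al. [12]. The main new ingredient is a pair of sharp ratio bounds on the increments of the value function.

Section II describes the model. Sections III and IV treat finite and infinite horizons. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\mathbb N=\{0,1,\dots\}$, $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. The transpose, trace and spectral radius of $X$ are $X'$, $\operatorname{tr}X$ and $\rho(X)$. The $m$th unit vector is $\mathbf e_m$. "Increasing" and "decreasing" are meant in the weak sense.

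## II. System Model and Problem Formulation

### A. System Model

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where the initial state and the white noises are independent zero-mean Gaussian variables. The noise covariances are $Q\ge0$ and $R>0$. The pair $(A,\sqrt Q)$ is controllable and $(A,C)$ is observable. The sensor runs a steady-state Kalman filter with posterior error covariance $P^*$, and sends its estimate to the remote estimator (Bob). The eavesdropper (Eve) may also obtain it.

As in [2], [3], a party's error covariance resets to $P^*$ when it obtains a packet. Otherwise it is mapped by $h(X)=AXA'+Q$. Thus
$$P_k=h^{i_k}(P^*),\qquad P_{e,k}=h^{j_k}(P^*),$$
where the *ages* $i_k$ and $j_k$ count the slots since Bob's and Eve's last receptions. Put $f(m)=\operatorname{tr}h^m(P^*)$. Since $h(P^*)\ge P^*$,
$$f(m+1)-f(m)=\operatorname{tr}\big(A^m(h(P^*)-P^*)(A')^m\big)\ge0. \tag{1}$$

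In slot $k$, Bob selects a level $a_k\in\{0,\dots,M\}$, where $M\ge1$. Level $a$ has operation cost $\mathcal C_a\ge0$, with $\mathcal C_0=0$.

**Assumption 1.** Given $a_k=a$, the outcome of slot $k$ is independent of the past and of the plant. Bob misses the packet with probability $q_a$, Eve misses it with probability $r_a$, and both miss it with probability $s_a$. The levels are ordered:
$$q_0\le\dots\le q_M,\qquad r_0\le\dots\le r_M.$$

We call $(q_a,r_a,s_a)_{a=0}^M$ the *menu*. It is *nondegenerate* if $0<q_0<\dots<q_M<1$ and $0<r_0<\dots<r_M<1$. Every joint law is allowed, that is, any $s_a$ with $(q_a+r_a-1)^+\le s_a\le\min\{q_a,r_a\}$. The channels are *independent* if $s_a=q_ar_a$.

**Remark 1.** The model of [3] has $M=1$, independent channels, and
$$q_0=1-\lambda,\quad q_1=1-\epsilon_1\lambda,\quad r_0=1-\lambda_e,\quad r_1=1-\epsilon_2\lambda_e.$$

### B. Problem of Interest

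For a weight $\beta\in(0,1)$, let $\ell(i,j)=\beta f(i)-(1-\beta)f(j)$. The problem is
$$\min\ \sum_{k=1}^N\mathbb E\big[\ell(i_k,j_k)+\mathcal C_{a_k}\big]. \tag{2}$$
A policy may use past actions and the reception outcomes that Bob has observed. It does not use the packet contents.

## III. Finite Time Horizon MDP Framework

### A. Eavesdropper State Known at Remote Estimator

The state before slot $k$ is $(i,j)=(i_{k-1},j_{k-1})$. For $W:\mathbb N^2\to\mathbb R$, define
$$\begin{aligned}T_aW(i,j)={}&\mathcal C_a+s_aW(i+1,j+1)+(q_a-s_a)W(i+1,0)\\&+(r_a-s_a)W(0,j+1)+(1-q_a-r_a+s_a)W(0,0).\end{aligned}$$
The Bellman equation is
$$V_{N+1}=0,\qquad V_k=\min_aT_a(\ell+V_{k+1}).$$
We call $T_a(\ell+V_{k+1})$ the *action value* of level $a$. Its smallest minimizer $a_k^*(i,j)$ defines an optimal deterministic Markov policy.

A policy has *threshold structure* if its level is decreasing in $i$ and increasing in $j$. It is then described by $M$ nested switching curves. For $M=1$ this is the structure in [3, Theorem 3].

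Our condition is that, for $a=0,\dots,M-1$,
$$(r_M-r_0)(s_{a+1}-s_a)\le(r_M-s_0)(r_{a+1}-r_a), \tag{3}$$
$$(q_M-q_0)(s_a-s_{a+1})\le(q_0-s_M)^+(q_{a+1}-q_a). \tag{4}$$
Define
$$\delta=\frac{r_M-r_0}{r_M-s_0}\in[0,1],\qquad \eta=\frac{q_M-q_0}{(q_0-s_M)^+}\in[0,\infty],$$
where a fraction with zero numerator is zero. Then (3) and (4) say exactly that
$$r_a-\delta s_a\quad\text{and}\quad q_a+\eta s_a\quad\text{are increasing in }a. \tag{5}$$
For $\eta=\infty$, the second statement means that $s_a$ is increasing.

Write
$$DW(i,j)=W(i+1,j)-W(i,j),\qquad D_eW(i,j)=W(i,j)-W(i,j+1).$$
Let $\mathcal K$ be the convex cone of functions $W$ with the following properties at all $(i,j)$:

- (K1) $DW\ge0$ and $D_eW\ge0$.
- (K2) $DW$ is increasing in $j$. Equivalently, $D_eW$ is decreasing in $i$.
- (K3) $D_eW(i,j)\ge(1-\delta)D_eW(0,j)$.
- (K4) $DW(i,j)\le(1+\eta)DW(i,0)$. This is omitted if $\eta=\infty$.

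**Theorem 1.** *Suppose (3) and (4) hold, and let $W\in\mathcal K$. Then $DT_aW$ and $D_eT_aW$ are increasing in $a$, and $\min_aT_aW\in\mathcal K$. Consequently $V_k\in\mathcal K$ for all $k$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (main result).**

1. *If (3) and (4) hold, then $a_k^*$ has threshold structure for every plant, weight, choice of operation costs, horizon and $k$.*
2. *Suppose a nondegenerate menu violates (3) or (4). Then there are a stable plant, a weight, a horizon and costs $0=\mathcal C_0<\dots<\mathcal C_M$ for which no choice of minimizers in the Bellman equation has threshold structure.*

*Proof.* See Appendices A and C. ∎

**Corollary 1.** *With two ordered levels, $a_k^*$ has threshold structure for every joint law of the two receptions.*

*Proof.* For $M=1$, (3) follows from $s_1\le r_1$, and (4) follows from $s_0\le q_0$. ∎

**Remark 2.** Let $p_1=s_1-s_0$ and $p_2=(q_1-s_1)-(q_0-s_0)$. The proof in [3, Appendix B] follows an argument of [2]. It claims that $p_1DV_k(i,j)+p_2DV_k(i,j')\ge0$ for all $j,j'$. However, $p_2$ may be negative, and Appendix B gives a two-slot counterexample to this claim. Corollary 1 shows that the threshold conclusion of [3, Theorem 3] is nevertheless correct.

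### B. Eavesdropper State Unknown at Remote Estimator

In this subsection the channels are independent, and Bob observes only his own receptions. A *belief* is a finitely supported law of Eve's age. We represent it by its tails $u=(u_1,u_2,\dots)$, where $u_m=\mathbb P(j\ge m)$. The coordinatewise order on tails is first-order stochastic dominance. Level $a$ updates the belief to
$$\Phi_au=r_a(1,u_1,u_2,\dots).$$
The Bellman equation keeps its form, with
$$\ell(i,u)=\beta f(i)-(1-\beta)\Big[f(0)+\sum_{m\ge1}(f(m)-f(m-1))u_m\Big],$$
$$T_aW(i,u)=\mathcal C_a+q_aW(i+1,\Phi_au)+(1-q_a)W(0,\Phi_au).$$
Threshold structure now means that the level is decreasing in $i$ and increasing in $u$, over all beliefs. The relevant condition concerns the probability that Bob alone receives the packet:
$$(1-q_a)r_a\quad\text{is increasing in }a. \tag{6}$$
In the notation of [3], with $\lambda>0$, it reads $\epsilon_1(1-\epsilon_2\lambda_e)\ge1-\lambda_e$.

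**Theorem 3.** *Let the channels be independent.*

1. *If (6) holds, then the smallest minimizer $a_k^*(i,u)$ has threshold structure for every plant, weight, choice of operation costs, horizon and $k$.*
2. *Suppose a nondegenerate two-level menu violates (6). Then there are a stable plant, a weight, a horizon and a cost $\mathcal C_1>0$ for which no choice of minimizers is increasing in $u$.*

*Proof.* See Appendix D. ∎

Without a condition on the menu, even the threshold in Bob's covariance can fail.

**Theorem 4.** *In the model of [3], let $\epsilon_1=\epsilon_2=0$, $\lambda_e=2/3$ and $\mathcal C_1=1/6$. For every $\lambda<1$ sufficiently close to $1$, there are a stable plant, a weight, a horizon, a slot, and states $(i,u)$ and $(i+1,u)$ with the following properties. Both states can be reached at that slot from $P_0=P_{e,0}=P^*$ under some schedule. Plaintext is the unique optimal action at $(i,u)$, and encryption is the unique optimal action at $(i+1,u)$.*

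*Proof.* See Appendix E. ∎

This contradicts [3, Theorem 5]. The example has a positive operation cost, so it does not address the cost-free statement in [2].

## IV. Infinite Time Horizon MDP Framework

For a given policy and initial state, let $c_k=\mathbb E[\ell(i_k,j_k)+\mathcal C_{a_k}]$. The discounted cost is $\sum_{k\ge1}\alpha^{k-1}c_k$, where $0<\alpha<1$. The average cost is $\limsup_NN^{-1}\sum_{k\le N}c_k$.

**Theorem 5.** *Assume the hypotheses of Theorem 2(1) if Eve's state is known, or those of Theorem 3(1) if it is unknown. Assume also that*
$$q_0<1,\qquad q_0\rho(A)^2<1,\qquad r_M\rho(A)^2<1. \tag{7}$$
*Then each discounted problem, and the average cost problem, has a finite value. Each has a stationary deterministic policy with threshold structure that is optimal from every initial state.*

*Proof.* See Appendix F. ∎

**Remark 3.** Only level $0$ is required to stabilize Bob's error. The last inequality in (7) keeps Eve's expected error bounded. Some such restriction is needed, since [2] constructs policies for unstable plants whose average cost is $-\infty$.

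## V. Examples

Table I lists two menus with independent channels. They have the same lowest and highest levels and differ only in the middle one. Both satisfy (4), since $s_a$ is increasing.

**Table I. Condition (3) for two three-level menus**

| $(q_0,q_1,q_2)$ | $(r_0,r_1,r_2)$ | (3) at $a=0$ | (3) at $a=1$ |
|---|---|---|---|
| $(0.1,0.7,0.9)$ | $(0.5,0.75,0.9)$ | $0.19\le0.2125$ | $0.114\le0.1275$ |
| $(0.1,0.8,0.9)$ | $(0.5,0.6,0.9)$ | $0.172>0.085$ | $0.132\le0.255$ |

With Eve's state known, the first menu gives threshold structure for all plants and costs. The second does not. Thus the main theorem of [3] does not extend unconditionally to three levels, even with independent channels.

The channel simulated in [3] has $(q_0,q_1)=(0.3,0.37)$ and $(r_0,r_1)=(0.3,0.874)$. Here $(1-q_a)r_a$ rises from $0.21$ to about $0.55$. Theorem 3 therefore gives thresholds in both Bob's covariance and the belief.

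## VI. Conclusion

For nondegenerate ordered menus and a known eavesdropper state, (3) and (4) characterize when threshold structure holds for all problem data. For an unknown state and independent channels, (6) is sufficient, and it is necessary for nondegenerate two-level menus. Both sufficient conditions extend to an infinite horizon under (7). We have not settled necessity for degenerate menus, or the exact condition for an unknown state with more levels or correlated channels.

## Appendix

### A. Proof of Theorem 1 and Theorem 2(1)

Let $Y_a=T_aW$ and $V=\min_aY_a$. Fix $(i,j)$ and set
$$b=DW(i+1,0),\qquad x=DW(i+1,j+1)-b,$$
$$e=D_eW(0,j+1),\qquad y=e-D_eW(i+1,j+1).$$
Since $W\in\mathcal K$, all four numbers are nonnegative and $y\le\delta e$. Also $x\le\eta b$ if $\eta<\infty$. Direct subtraction gives
$$DY_a(i,j)=q_ab+s_ax,\qquad D_eY_a(i,j)=r_ae-s_ay. \tag{8}$$
As a function of $a$, the second expression is a nonnegative combination of $r_a$ and $r_a-\delta s_a$. The first is a nonnegative combination of $q_a$ and $q_a+\eta s_a$, or of $q_a$ and $s_a$ if $\eta=\infty$. By (5), both are increasing in $a$.

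A difference of two minima lies between the smallest and the largest of the corresponding differences. Hence
$$DY_0\le DV\le DY_M,\qquad D_eY_0\le D_eV\le D_eY_M. \tag{9}$$

*(K1).* Both expressions in (8) are nonnegative, because $s_a\le r_a$ and $y\le e$. Now use (9).

*(K3).* The number $e$ does not depend on $i$, and $r_0-\delta s_0=(1-\delta)r_M$. By (8) and (9),
$$D_eV(i,j)\ge(r_0-\delta s_0)e=(1-\delta)r_Me\ge(1-\delta)D_eV(0,j).$$

*(K4).* Let $\eta<\infty$. The number $b$ does not depend on $j$, and $q_M+\eta s_M=(1+\eta)q_0$. Thus
$$DV(i,j)\le(q_M+\eta s_M)b=(1+\eta)q_0b\le(1+\eta)DV(i,0).$$

*(K2).* Each $Y_a$ satisfies (K2), because $x$ is increasing in $j$. We must show
$$V(i+1,j)+V(i,j+1)\le V(i,j)+V(i+1,j+1). \tag{10}$$
Let $a$ be a minimizer at $(i,j)$ and $a'$ a minimizer at $(i+1,j+1)$.

If $a\le a'$, then $DY_a(i,j)\le DY_a(i,j+1)\le DY_{a'}(i,j+1)$. So $Y_a(i+1,j)+Y_{a'}(i,j+1)$ is at most the right side of (10).

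If $a>a'$, then $D_eY_{a'}(i+1,j)\le D_eY_{a'}(i,j)\le D_eY_a(i,j)$. So $Y_{a'}(i+1,j)+Y_a(i,j+1)$ is at most the right side of (10).

In both cases (10) follows, so $V\in\mathcal K$. Since $0,\ell\in\mathcal K$, backward induction completes the proof of Theorem 1.

For $a<a'$, we have shown that $Y_{a'}-Y_a$ is increasing in $i$ and decreasing in $j$. If $a'$ is strictly better than every lower level at $(i,j)$, it therefore remains so when $i$ decreases or $j$ increases. Hence the smallest minimizer has threshold structure. Taking $W=\ell+V_{k+1}$ proves Theorem 2(1). ∎

### B. A Reduced Problem

All our counterexamples use the following $n$-slot problem. Let $0\le F_1\le F_2\le\cdots$. Let $g:\mathbb N\to\mathbb R$ be bounded and increasing, with $g(0)=0$. In the *reduced problem with shift $m$*, slot $t\in\{1,\dots,n\}$ costs
$$\mathcal C_{a_t}+F_{m+t}\,\mathbf 1\{\text{Bob has received nothing in slots }1,\dots,t\}-g(j_t).$$

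**Lemma 1.** *Fix a menu, operation costs, $n$, $F$ and $g$. Fix finitely many shifts $m$ and initial states $z$ of Eve (ages or beliefs). One can choose a stable plant, a weight and an age $i$ so that the action values of (2) at the states $(i+m,z)$, with $n$ slots left, are arbitrarily close to the first-slot action values of the corresponding reduced problems.*

*Proof.* We first show that $f$ can approximate any finite increasing sequence that starts at $0$. After a small perturbation, the increments $d_0,\dots,d_{K-1}$ of the sequence are positive. In dimension $K$, take
$$A\mathbf e_l=\sqrt{d_l/d_{l-1}}\,\mathbf e_{l+1}\ \ (1\le l<K),\qquad A\mathbf e_K=0,$$
with $Q=d_0\mathbf e_1\mathbf e_1'$, $C=I$ and $R=\nu I$. This plant is stable, controllable and observable, and $P^*\le\nu I$. As $\nu\to0$,
$$f(l)\to\sum_{p<l}\operatorname{tr}\big(A^pQ(A')^p\big)=\sum_{p<l}d_p\qquad(l\le K).$$

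Now choose $i$ larger than $n$ and than every age Eve can reach. Set $F_t=0$ for $t\le0$ and consider the target
$$\tilde f(l)=g(l)+F_{l-i}/\beta. \tag{11}$$
With $\tilde f$ in place of $f$, each slot cost differs from the reduced cost by at most $2\beta\sup g$. Take $\beta$ small. Then approximate $\tilde f$ by a plant on the finitely many relevant ages. Both errors are uniform over policies. ∎

Strict preferences in the reduced problem therefore carry over to (2).

*The counterexample for Remark 2.* Take independent channels with $q_0=r_0=1/2$ and $q_1=r_1=1$, so that $p_1=3/4$ and $p_2=-1/4$. Let $n=2$, $\mathcal C_1=1$, $g(l)=100\cdot\mathbf 1\{l\ge3\}$ and $(F_1,F_2,F_3)=(0,0,1)$. Consider shifts $0$ and $1$. From $j=0$ it is optimal never to encrypt, and the shift raises the value by $1/4$. From $j'=3$ it is optimal always to encrypt, and the shift raises the value by $1$. Finally, $p_1/4+p_2=-1/16<0$.

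### C. Proof of Theorem 2(2)

**Step 1: a four-state recursion.** Let $0\le G_1\le G_2\le\cdots$. Give Eve initial age $n$. Take $g=0$ on $[0,n]$ and $g(n+t)=G_t$ for $1\le t\le n$. The reduced problem then depends only on two flags, for Bob and Eve in that order. A flag equals $1$ until that party first receives a packet, and $0$ afterwards.

Consider the state cost at the end of slot $t$ plus the optimal future cost. At flags $(0,0)$ it is $0$. Denote it by $B_t$ at $(1,0)$, by $-H_t$ at $(0,1)$, and by $B_t-H_t+X_t$ at $(1,1)$. The action values in slot $t$ at flags $(1,1)$ are
$$Y_t(a)=\mathcal C_a+q_aB_t-r_aH_t+s_aX_t.$$
Level $0$ is optimal at $(1,0)$. With $E_t=\min_a(\mathcal C_a-r_aH_t)$, we obtain
$$\begin{aligned}B_t&=F_t+q_0B_{t+1},\\ H_t&=G_t-E_{t+1},\\ X_t&=\min_aY_{t+1}(a)-q_0B_{t+1}-E_{t+1}.\end{aligned}\tag{12}$$
This system is triangular. Each equation is a contraction in its own unknown, with modulus at most $\max\{q_0,r_M\}<1$. For bounded $F$ and $G$, it therefore has a unique bounded solution on $t\ge1$. The $n$-slot solutions converge to it at each fixed $t$ as $n\to\infty$. We work with this limit until Step 4.

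**Step 2: prescribing the first action values.** Fix $0<\kappa<\min\{1-q_0,1-r_M\}$ and then a sufficiently small $b>0$. Let $\theta=(\theta_0,\dots,\theta_M)$, with $\theta_0=0$, be sufficiently close to zero. Set
$$\mathcal C_a=\theta_a+(r_a-r_0)-(q_a-q_0)b-(s_a-s_0)X, \tag{13}$$
where $X=O(b+|\theta|)$ is given below. These costs are strictly increasing from $\mathcal C_0=0$. Whenever $X_t=X$,
$$Y_t(a)-Y_t(0)=\theta_a+(q_a-q_0)(B_t-b)-(r_a-r_0)(H_t-1). \tag{14}$$

*Case I: (4) fails.* Take
$$X=\frac{(q_M-q_0)b}{1-s_M},\qquad F_t\equiv(1-q_0)b,$$
$$G_t=(1-r_M)(1+\kappa)+\mathcal C_M\ \ (t\ge2),\qquad G_1=G_2-\kappa.$$
Consider $B_t\equiv b$, $X_t\equiv X$, $H_1=1$, and $H_t=1+\kappa$ for $t\ge2$. For $t\ge2$, both $Y_t(a)$ and $\mathcal C_a-r_aH_t$ equal a constant minus $\kappa r_a$, up to $O(b+|\theta|)$. So $M$ is the unique minimizer of both. Substitution verifies (12), whose last equation becomes $X=(q_M-q_0)b+s_MX$.

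*Case II: (4) holds and (3) fails.* Take
$$X=\frac{(q_M-q_0)b-\theta_M}{1-s_M},\qquad G_t\equiv1-r_M+\mathcal C_M,$$
$$F_t=(1-q_0)(1+\kappa)b\ \ (t\ge2),\qquad F_1=F_2-\kappa b.$$
Consider $H_t\equiv1$, $X_t\equiv X$, $B_1=b$, and $B_t=(1+\kappa)b$ for $t\ge2$. By (14), level $0$ uniquely minimizes $Y_t$ for $t\ge2$. At $\theta=0$,
$$\mathcal C_a-r_a=\text{const}-b(q_a+\xi s_a),\qquad \xi=\frac{q_M-q_0}{1-s_M}<\eta.$$
Since (4) holds and $q_a$ is strictly increasing, $q_a+\xi s_a$ is strictly increasing. So $M$ is the unique minimizer in $E_t$, also for small $\theta$. Substitution again verifies (12). Its last equation becomes $X=s_0X+r_M-r_0-\mathcal C_M$, which follows from (13).

In both cases $F$ and $G$ are nonnegative and increasing, and $Y_1(a)-Y_1(0)=\theta_a$.

**Step 3: a distant perturbation.** Fix $T\ge2$. Add $\varepsilon\mathbf 1\{t\ge T\}$ to $F_t$ in Case I, and to $G_t$ in Case II. For $t\ge2$, the minimizers in Step 2 are strict with a margin that is uniform in $t$. They are therefore unchanged for small $\varepsilon$ and $\theta$, and the solution of (12) changes linearly. Write the change in $Y_1(a)$ as $\varepsilon\psi_a$, and the change in $X_t$ as $\varepsilon x_t$.

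In Case I, $H_t$ is unchanged and $B_t$ changes by $\varepsilon e_t$, where
$$e_t=\mathbf 1\{t\ge T\}+q_0e_{t+1},\qquad x_t=(q_M-q_0)e_{t+1}+s_Mx_{t+1}.$$
Here $e_t>0$. Put $\omega_t=x_t/e_t\ge0$. The number $\omega_T$ does not depend on $T$, and for $t<T$,
$$\omega_t=(q_M-q_0+s_M\omega_{t+1})/q_0.$$
Hence $\omega_1\to\eta$ as $T\to\infty$, including when $\eta=\infty$. Also $\psi_a=e_1(q_a+\omega_1s_a)$. If (4) fails at $a$, then $\psi_{a+1}<\psi_a$ for large $T$. Put $(c,c')=(a,a+1)$.

In Case II, $B_t$ is unchanged and $H_t$ changes by $\varepsilon e_t$, where
$$e_t=\mathbf 1\{t\ge T\}+r_Me_{t+1},\qquad x_t=(r_M-r_0)e_{t+1}+s_0x_{t+1}.$$
Now $\omega_t=(r_M-r_0+s_0\omega_{t+1})/r_M$ for $t<T$. Since $s_0<r_M$, we get $\omega_1\to\delta$. Also $\psi_a=-e_1(r_a-\omega_1s_a)$. If (3) fails at $a$, then $\psi_a<\psi_{a+1}$ for large $T$. Put $(c,c')=(a+1,a)$.

Fix such a $T$. In both cases $\psi_{c'}<\psi_c$, and $\psi$ does not depend on $\theta$ or $\varepsilon$. Choose
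$$\hat\theta_c=0,\qquad \hat\theta_{c'}=(\psi_c-\psi_{c'})/2,$$
and take the other $\hat\theta_a$ sufficiently large. Let $\theta_a=\varepsilon(\hat\theta_a-\hat\theta_0)$ with $\varepsilon>0$ small. The unique optimal first action is then $c$ without the perturbation and $c'$ with it.

**Step 4: two states of one problem.** These strict preferences persist for a large finite $n$. The sequence that we perturbed was constant before the perturbation. Its first $n$ unperturbed terms, followed by its first $n$ perturbed terms, therefore form an increasing sequence.

In Case I, use this concatenation as $F$. Shifts $0$ and $n$ give the two problems, so the optimal level rises with Bob's age.

In Case II, use it as $g(n+1),\dots,g(3n)$. Eve's initial ages $n$ and $2n$ give the two problems, so the optimal level falls with her age.

Extend the sequences by constants and apply Lemma 1. ∎

### D. Proof of Theorem 3

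**(1)** Extend $\ell$, $\Phi_a$ and $T_a$ by the same formulas to all finitely supported sequences $u$ with entries in $[0,1]$. Let $\mathcal L$ be the convex cone of functions that are increasing in $i$, decreasing and concave in $u$, and submodular in $(-i,u)$. It contains $0$ and $\ell$.

We use two results of Topkis [10]. A real function on a finite product of chains is submodular if and only if it has decreasing differences in every pair of variables. Minimizing such a function over one finite factor preserves submodularity. These results apply here because each inequality involves only finitely many nonzero coordinates.

Let $W\in\mathcal L$ and $Y_a=T_aW$. For fixed $a$, the map $\Phi_a$ shifts and rescales coordinates, so $Y_a\in\mathcal L$. Next,
$$DY_a(i,u)=q_aDW(i+1,\Phi_au).$$
This is increasing in $a$, since $q_a$ and $\Phi_au$ are increasing in $a$, and $DW$ is nonnegative and increasing in $u$.

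For $t>0$, define
$$\Lambda_m(i,z,t)=\frac{W(i,z)-W(i,z+t\mathbf e_m)}{t}\ge0.$$
By concavity, it is increasing in $z_m$ and $t$. By submodularity, it is increasing in the other coordinates of $z$. If $r_a>0$, then
$$\begin{aligned}\frac{Y_a(i,u)-Y_a(i,u+t\mathbf e_m)}{t}={}&q_ar_a\,\Lambda_{m+1}(i+1,\Phi_au,r_at)\\&+(1-q_a)r_a\,\Lambda_{m+1}(0,\Phi_au,r_at).\end{aligned}$$
If $r_a=0$, the left side is zero. By (6), this quantity is increasing in $a$.

Thus $Y_a(i,u)$ is submodular in $(-i,u,a)$, and $\min_aY_a$ is submodular in $(-i,u)$. Minimization also preserves monotonicity and concavity. Hence $\min_aY_a\in\mathcal L$, and $V_k\in\mathcal L$ by induction. The last paragraph of Appendix A, with $u$ in place of $j$, gives threshold structure.

**(2)** Put $\lambda_a=1-q_a$ and $\vartheta=r_0/r_1\in(0,1)$. Failure of (6) means $\lambda_0\vartheta>\lambda_1$. Fix $\bar y\in(0,1)$ so small that $\kappa=1+\vartheta-\bar y$ exceeds $\vartheta(2+\bar y)$. Consider the reduced problem with
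$$\mathcal C_1=\kappa/n,\qquad F_t=b\,q_0^{1-n}\mathbf 1\{t\ge n\},\qquad g(l)=r_1^{1-n}\mathbf 1\{l\ge n-1\},$$
where $b>0$ is chosen below. For $y\in[0,\bar y]$, let Eve's initial age be $1$ with probability $yr_1$, and $0$ otherwise. These beliefs increase with $y$.

Write $R_t=r_{a_t}/r_1$. Given the actions, the expected sum of the rewards $g(j_t)$ is
$$yR_1\cdots R_{n-2}+R_1\cdots R_{n-1}+R_2\cdots R_n.$$
Fix $a_1=a$ and put $w_a(y)=1+(1+y)r_a/r_1$. Then $\vartheta w_a<\kappa<w_a$. If $z$ of the slots $2,\dots,n-2$ use level $0$, the reward minus the operation cost is at most
$$w_a\vartheta^z-\kappa(n-3-z)/n.$$
For $z=0$ this is $w_a-\kappa+o(1)$ as $n\to\infty$. For $1\le z\le n-3$ it is at most $o(1)$ uniformly, by convexity in $z$ and inspection of the two endpoints.

Take a deterministic policy with first action $a$. Suppose it encrypts $m$ of the slots $2,\dots,n$ along the history in which Bob misses every packet. Its expected penalty from $F$ is
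$$bq_a(q_1/q_0)^m\ge bq_a\big(1+m(q_1-q_0)/q_0\big).$$
For large $n$ we also have $\mathbb P(z=0)\le\lambda_a+q_am\lambda_1$. This is trivial if $m\ge n-3$. Otherwise, after a miss in slot $1$, the event $z=0$ requires a reception during an initial run of at most $m$ encrypted slots.

Suppose that
$$b(q_1-q_0)/q_0\ge\lambda_1(w_1(\bar y)-\kappa). \tag{15}$$
Then every policy with first action $a$ costs at least $bq_a-\lambda_a(w_a-\kappa)-o(1)$. This bound is attained asymptotically by encrypting all later slots if Bob receives the first packet, and none otherwise. So the action value of level $1$ minus that of level $0$ converges to
$$\Delta(y)=b(q_1-q_0)-\lambda_1(w_1(y)-\kappa)+\lambda_0(w_0(y)-\kappa).$$
This function has slope $\lambda_0\vartheta-\lambda_1>0$.

Choose $b$ so that $\Delta(\bar y/2)=0$. As $\bar y\to0$, both $b(q_1-q_0)$ and the right side of (15) tend to $\lambda_1(1-\vartheta)>0$. Since $q_0<1$, we have $b>0$ and (15) for small $\bar y$. Then $\Delta(0)<0<\Delta(\bar y)$. For large $n$, level $1$ is uniquely optimal at the smaller belief and level $0$ at the larger one. Apply Lemma 1. ∎

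### E. Proof of Theorem 4

Here $q_1=r_1=1$ and $r_0=1/3$, and $q=q_0>0$ is small. Let
$$L=62,\qquad n=L+3,\qquad x=\tfrac23-3^{1-L}.$$
In the reduced problem, take $g(l)=\mathbf 1\{l\ge L\}$ and any belief supported on ages at least $L$. Let $F_t=qx$ for $t\le3$ and $F_t=10n$ for $t\ge4$. The large penalty starts in slot $d=4$ for shift $0$, and in slot $d=3$ for shift $1$.

If $Z\subseteq\{1,\dots,n\}$ is the set of plaintext slots, the expected reward minus the operation cost is
$$\Gamma(Z)=\sum_{t=1}^n3^{-|Z\cap(t-L,t]|}-\frac{n-|Z|}{6},\qquad |\Gamma(Z)|\le n.$$

**Step 1: one required plaintext slot.** For $\tau\le4$, exactly $L$ windows contain $\tau$. So $\Gamma(\{\tau\})=\Gamma^*$ does not depend on $\tau$. Suppose further slots are added. Each added slot $t$ lowers the $t$th summand by at least $2/9$ and saves only $1/6$, and no summand rises. Hence $\{\tau\}$ uniquely maximizes $\Gamma$ among sets with minimum $\tau$.

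**Step 2: two required plaintext slots.** Let the two smallest elements of $Z$ be $\tau<\sigma\le d$. Suppose $m\ge1$ slots after $\sigma$ are encrypted. Compare $Z$ with $Z^\circ=\{\tau\}\cup[\sigma,n]$.

- Slots before $\sigma$ contribute equally.
- The plaintext slots in $[\sigma,L]$ contribute $3^{-2},3^{-3},\dots$ in order. Their total is at most the corresponding total for $Z^\circ$.
- Each encrypted slot in $[\sigma,L]$ contributes at most $1/9-1/6=-1/18$.
- Each of the last three windows contains $[4,L]$, so its reward is at most $\min\{1,3^{m-59}\}$. An encrypted slot among the last three also pays $1/6$.

Therefore
$$\Gamma(Z)-\Gamma(Z^\circ)\le-m/18+3\min\{1,3^{m-59}\}<0.$$
Indeed, the last term is at most $1/81$ when $m\le54$, and $m/18>3$ when $m\ge55$.

If $\sigma<d$, removing $\sigma$ from $Z^\circ$ gains at least $2/9-1/6>0$. So for fixed $\tau<d$, the maximum of $\Gamma$ subject to $\sigma\le d$ is
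$$\Gamma_d(\tau)=\Gamma(\{\tau\}\cup[d,n]).$$
Moving $\tau$ to $\tau+1<d$ changes only the summands $t=\tau$ and $t=\tau+L$. This gives
$$\Gamma_d(\tau+1)-\Gamma_d(\tau)=\tfrac23\big(1-3^{d-\tau-1-L}\big). \tag{16}$$

**Step 3: expansion in $q$.** After Bob's first reception only $\Gamma$ matters. We may therefore restrict to deterministic policies that follow a fixed action sequence from then on. There are finitely many of these, and the collection does not depend on $q$.

Let $\tau<\sigma$ be the first two plaintext slots along the history with no reception. An absent slot is given the value $n+1$. Let $Z_1$ be the plaintext set if the first attempt succeeds. Let $Z_2$ be the plaintext set if the first attempt fails and the second, if any, succeeds. The expected cost is
$$\sum_{t<\tau}\hat F_t-\Gamma(Z_1)+q\Big[\sum_{\tau\le t<\sigma}\hat F_t+\Gamma(Z_1)-\Gamma(Z_2)\Big]+O(q^2),$$
where $\hat F_t=qx$ for $t<d$ and $\hat F_t=10n$ otherwise. For small $q$, an optimal policy minimizes the constant term and, subject to that, the coefficient of $q$.

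The constant term is $10n(\tau-d)^+-\Gamma(Z_1)$. By Step 1, it is minimal exactly when $\tau\le d$ and $Z_1=\{\tau\}$. The coefficient of $q$ is then
$$x(\tau-1)+10n(\sigma-d)^++\Gamma^*-\Gamma(Z_2).$$
Minimizing it forces $\tau<\sigma\le d$. By Step 2, its minimum for fixed $\tau<d$ is $J_d(\tau)=x(\tau-1)+\Gamma^*-\Gamma_d(\tau)$. From (16),
$$J_4(2)-J_4(1)=3\cdot3^{-L},\qquad J_4(3)-J_4(1)=2\cdot3^{-L},\qquad J_3(2)-J_3(1)=-3^{-L}.$$
Thus every optimal policy has $\tau=1$ for shift $0$, and $\tau=2$ for shift $1$. The unique optimal first actions are plaintext and encryption, respectively.

**Step 4: reachable states.** Fix such a $q$, and use the target (11) with $i>n$. Start from ages $(0,0)$ and send $i+2-L$ plaintext packets, followed by $L$ encrypted packets. Bob's ages $i$ and $i+1$ both have positive probability. In both cases the belief is the same $u$. It is supported on ages at least $L$ and satisfies $u_l\le3^{L-l}$.

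Let $n$ slots remain. The term $F_{l-i}/\beta$ in (11) changes Eve's expected total reward by at most $(10n^2/\beta)3^{L+n-i}$. The remaining difference from the reduced problem is at most $2\beta n$. Choose $\beta$ small and then $i$ large. Finally, approximate $\tilde f$ by a plant as in Lemma 1. The strict preferences persist. ∎

### F. Proof of Theorem 5

Write a state as $(i,z)$, where $z$ is Eve's age or the belief, and $z=0$ means age zero. Constants $K$ below do not depend on $\alpha$.

**Step 1: moment bounds.** Choose $\chi>\rho(A)^2$ with $q_0\chi<1$ and $r_M\chi<1$. By (1), $f(l+1)-f(l)\le K\chi^l$. Hence, for a suitable $K'$,
$$\sum_{t\ge1}r_M^t\big(f(j+t)-f(t)\big)\le U(j):=K'\sum_{l<j}\chi^l. \tag{17}$$
For a belief $z$, let $U(z)$ be the mean of $U(j)$.

From initial age $j$, every policy satisfies $\mathbb P(j_k>l)\le r_M^{l+1-j}$ for $l\ge j$. So for each initial state, $\mathbb Ef(j_k)$ and $\mathbb EU(j_k)$ are bounded uniformly over $k$ and over policies. Likewise, always using level $0$ gives $\mathbb Ef(i_k)\le K+q_0^kf(i+k)$. By (7),
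$$S(i)=\sum_{k\ge1}q_0^kf(i+k)<\infty.$$

**Step 2: discounted cost.** Let $V^0=0$ and $V^{n+1}=\min_aT_a(\ell+\alpha V^n)$. These are the optimal $n$-slot discounted values. By Step 1,
$$V^n(i,z)\le\frac K{1-\alpha}+S(i),\qquad V^{n+1}(i,z)\ge V^n(i,z)-\alpha^nK_z,$$
where $K_z$ depends only on $z$. So $V^n$ converges pointwise to a finite function $V_\alpha$, with $(1-\alpha)|V_\alpha(0,0)|\le K$. No policy has discounted cost below $V_\alpha$.

Each state has finitely many successors, so
$$V_\alpha=\min_aT_a(\ell+\alpha V_\alpha). \tag{18}$$
The cones $\mathcal K$ and $\mathcal L$ are closed under pointwise limits. Thus $V_\alpha$ lies in the relevant cone, and the smallest minimizer in (18) has threshold structure.

Put $w_\alpha=V_\alpha-V_\alpha(0,0)$. Regard a policy for $(0,z)$ as a function of subsequent observations, and run it from $(0,0)$. The costs differ only until Eve's first reception. By (17) and monotonicity in $i$,
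$$w_\alpha(i,z)\ge w_\alpha(0,z)\ge-U(z). \tag{19}$$
The stationary policy that minimizes (18) has $n$-slot discounted cost $V_\alpha(i,z)-\alpha^n\mathbb EV_\alpha(i_n,z_n)$. By (19) and Step 1, its limit superior is at most $V_\alpha(i,z)$. This policy is therefore optimal.

**Step 3: average cost.** Use level $0$ in (18), together with monotonicity in $z$. This gives
$$0\le w_\alpha(i,0)\le f(i+1)+K+q_0w_\alpha(i+1,0).$$
For fixed $\alpha$, we have $q_0^nw_\alpha(i+n,0)\to0$, because $q_0<1$ and $q_0^nS(i+n)$ is a tail of $S(i)$. Iteration yields
$$w_\alpha(i,z)\le w_\alpha(i,0)\le\sum_{t\ge0}q_0^t\big(f(i+t+1)+K\big)<\infty.$$
Together with (19), this bounds $w_\alpha$ at each state uniformly in $\alpha$.

By Tychonoff's theorem, there is a subnet $\alpha\uparrow1$ along which $w_\alpha\to w$ pointwise and $(1-\alpha)V_\alpha(0,0)\to\zeta$. Equation (18) becomes
$$\zeta+w=\min_aT_a(\ell+w).$$
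The function $w$ lies in the relevant cone and satisfies (19). The smallest minimizer thus defines a stationary policy with threshold structure. For this policy,
$$\sum_{k\le N}c_k=N\zeta+w(i,z)-\mathbb Ew(i_N,z_N)\le N\zeta+O(1),$$
so its average cost is at most $\zeta$.

For an arbitrary policy, $(c_k)$ is bounded below by Step 1. The Abelian inequality for sequences bounded below [11] gives
$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}c_k\ \ge\ \limsup_{\alpha\uparrow1}(1-\alpha)\sum_{k\ge1}\alpha^{k-1}c_k\ \ge\ \limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(i,z)\ \ge\ \zeta.$$
Hence the threshold policy is average cost optimal. ∎
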